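# Reinforcement Learning for Unbounded, Heavy-Tailed State Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

For Lipschitz contextual bandits in $\mathbb R^d$, a finite first moment of the contexts is enough to keep the regret at the bounded-support rate $\tilde O(T^{(d+1)/(d+2)})$. This paper determines what happens when the actions also move the contexts. We study reinforcement learning on one trajectory in $\mathbb R^d\times\mathbb Z^k$, with Lipschitz rewards and transitions, under a polynomial drift condition. The states have $p$ moments, returning from distance $R$ takes time of order at most $R^\kappa$, and rewards may grow like $R^\nu$. We prove that the minimax regret is $T(T/|\mathcal A|)^{-\zeta}$ up to logarithmic factors, where $\mathcal A$ is the action set and
$$\zeta=\min\Big\{\frac1{d+2},\ \frac{p-\nu}{p+\kappa(d+1)+\max(pd,\ d+k)}\Big\}.\tag{1}$$
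Thus the tail of the state distribution no longer determines the regret. With bounded rewards in $\mathbb R^d$ and a constant restoring drift, the bandit rate is attainable exactly when $p\ge d+1$. The optimal method estimates each transition at several resolutions, using finer cells for more distant destinations.

## 1 Introduction

Nonparametric contextual bandits are well understood when the contexts are bounded (Rigollet & Zeevi, 2010; Perchet & Rigollet, 2013). Zhao et al. (2024) treated unbounded contexts. Without a margin condition their rate is $T^{1-\min\{1/(d+2),\beta\}}$, where the tail index $\beta$ can be taken arbitrarily close to $p/(p+d)$ if the contexts have $p$ moments. They list the extension to reinforcement learning as future work.

In queues, inventories and storage systems, the context is a state that reacts to the actions, and it is never reset. Heavy tails then cause a new difficulty. A distant context in a bandit problem costs one round. A distant state starts a long excursion, and a tiny change in the probability of that excursion can decide which action is best near the origin. The value function is unbounded, and it may have infinite variance after one transition. Existing regret bounds for undiscounted Lipschitz problems assume a bounded state space.

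| | Actions move the state | Bounded states | Heavy-tailed states |
|---|---|---|---|
| Zhao et al. (2024), no margin | no | $\tilde O(T^{\frac{d+1}{d+2}})$ | $\tilde O(T^{1-\min\{\frac1{d+2},\beta\}})$ |
| Ortner & Ryabko (2012) | yes | $\tilde O(T^{\frac{2d+1}{2d+2}})$ | none |
| Kar & Singh (2024) | yes | $\tilde O(T^{1-\frac1{2d+d_z+3}})$ | none |
| This work | yes | $\tilde O(T^{\frac{d+1}{d+2}})$ | $\tilde O(T^{1-\zeta})$ |
| Minimax lower bound | yes | $\Omega(T^{\frac{d+1}{d+2}})$ | $\Omega(T^{1-\zeta})$ |

*Table 1. Regret for Lipschitz problems without resets. Here $d_z$ is a zooming dimension and $\zeta$ is given by (1).*

We find the minimax regret for heavy-tailed states. The lower bound has three sources: ordinary nonparametric learning, the decisions that launch long excursions, and the decisions that end them. We then give an algorithm that matches all three.

The algorithm is guided by the following observation. The probability of a move to a distant state is multiplied by a large value, so it must be estimated with very small bias, on small cells. Ordinary moves and rewards need many samples to average out their noise, and hence large cells. We therefore split each transition into a sequence of steps. The steps test for the most distant destinations first, and each negative answer forgets some digits of the starting point.

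### 1.1 Contribution

- We prove a minimax lower bound for reinforcement learning under polynomial drift, for continuous, countable and mixed state spaces (Theorem 1).
- We give a polynomial-time algorithm that matches it in both $T$ and $|\mathcal A|$, up to logarithms, in every parameter regime (Theorem 3). The algorithm does not know the Lyapunov function.
- We obtain the exact number of moments at which heavy tails stop affecting the regret exponent (Remarks 1 and 2).

All proofs are in the appendices.

## 2 Related Work

**Undiscounted learning with continuous states.** Ortner & Ryabko (2012) combined aggregation with optimism. Lakshmanan et al. (2015) improved their rate for smooth transition densities, Qian et al. (2018) gave an implementable method, and Kar & Singh (2024) used adaptive partitions. These works assume bounded states and a bounded bias function.

**Unbounded states.** Shah et al. (2020) studied stability. Anselmi et al. (2022) bounded the regret for birth and death processes, and Adler & Subramanian (2023) bounded the Bayesian regret for parametric countable models. Zhao & Lai (2024) estimated discounted Q functions with nearest neighbors. A recent preprint (arXiv:2612.20418) characterizes the sample complexity of finding a near-best policy under a drift constraint in countable models. Our drift condition is the polynomial one of Jarner & Roberts (2002).

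**Finite states.** Zamir et al. (2026) proved a variance-dependent bound whose additive term is quadratic in the number of states in the worst case. With heavy tails the additive term sets the rate, so we need a linear one, and we prove the required statement in Theorem 2. Several of its ingredients are borrowed:

- decreasing value estimates, as in Wei et al. (2020);
- a variance bonus that keeps the update monotone (Zhang et al., 2021);
- doubling batches, with a union bound over their schedules (Zhang et al., 2024);
- the Rademacher–Menshov dyadic decomposition and a discrete form of Tanaka's formula.

The lower bound builds on the two-state example of Jaksch et al. (2010).

## 3 Preliminaries

The state space is $\mathcal X=\mathbb R^d\times\mathbb Z^k$ with $d+k\ge1$, and $2\le|\mathcal A|<\infty$. Let $\|\cdot\|$ be the maximum norm and $W(x)=1+\|x\|$.

In round $t$ the learner sees $X_t$ and chooses $A_t$. Given the history, the reward $Y_t$ and the next state $X_{t+1}$ are independent. The reward has mean $r(X_t,A_t)$, and $X_{t+1}\sim P(\cdot|X_t,A_t)$. We write $Pf(x,a)=\int f\,dP(\cdot|x,a)$.

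Fix $p>\nu\ge0$, $\kappa\ge0$ and $L\ge1$, and put
$$m=p+\kappa,\qquad \gamma=\kappa+\nu .$$

**Assumption 1.** The reward at $x$ is at most $W(x)^\nu$ in absolute value. For all $x,x',a$,
$$|r(x,a)-r(x',a)|\le L\max\{W(x),W(x')\}^\nu\|x-x'\|,$$
$$\mathrm{TV}\big(P(\cdot|x,a),P(\cdot|x',a)\big)\le L\|x-x'\|.$$

**Assumption 2.** There is a measurable $\Phi$ with $W^m\le\Phi\le LW^m$ and $\mathbb E\Phi(X_1)\le L$, such that for all $x,a$,
$$P\Phi(x,a)\le\Phi(x)-W(x)^p+L .$$

**Assumption 3.** There are $g\in[-L,L]$ and a measurable $h$ with $|h|\le LW^\gamma$ such that
$$g+h(x)=\max_a\,[r(x,a)+Ph(x,a)].$$

The regret is $\mathrm{Reg}=Tg-\mathbb E\sum_{t=1}^TY_t$. Since $\mathbb E\Phi(X_{T+1})\le L(T+1)$, the benchmark $Tg$ is within $O(T^{\gamma/m})$ of the best $T$-round reward. This difference is $o(T^{1-\zeta})$.

Assumption 1 is the condition of Ortner & Ryabko (2012), with growing rewards allowed. Assumption 2 bounds the average $p$-th moment of the states, and $\kappa$ measures how slowly they return. Assumption 3 is the optimality equation. Its growth exponent is that of a reward $R^\nu$ collected for time $R^\kappa$, and it follows from a standard minorization condition.

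**Proposition 1.** Suppose that Assumptions 1 and 2 hold and $\gamma>0$. Suppose also that $P(\cdot|x,a)\ge\alpha\varphi$ whenever $W(x)^p\le2L$, for some $\alpha>0$ and probability measure $\varphi$. Then Assumption 3 holds with a constant that depends only on $L$, $\alpha$ and the exponents.

**Example 1.** A contextual bandit satisfying Assumption 1, whose contexts have $p$ moments, belongs to the model with $\kappa=0$. Its regret is the usual bandit regret.

**Example 2.** Let $X_{t+1}=f(X_t,A_t)+\xi_t$ in $\mathbb R^d$ with $X_1=0$. Let $f$ be unknown and Lipschitz, with $\|f(x,a)\|_2\le(\|x\|_2-c)_+$ for some $c>0$. Let the noise be i.i.d. and centered, with $m\ge2$ moments and a positive $C^1$ density whose gradient is integrable. For rewards as in Assumption 1, this system belongs to the model with $\kappa=1$ and $p=m-1$.

The notation $\lesssim$ hides constants that depend only on $d,k,p,\kappa,\nu,L$. We write $x^+$ and $x^-$ for positive and negative parts.

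## 4 Minimax Analysis

Let $\mathcal F$ be the set of problems that satisfy Assumptions 1–3.

**Theorem 1.** Let $L\ge9\cdot3^m$. If $T/|\mathcal A|$ exceeds a constant, then
$$\inf_{\text{policies}}\ \sup_{\mathcal F}\ \mathrm{Reg}\ \gtrsim\ T\,(T/|\mathcal A|)^{-\zeta}.$$

*Proof (outline; see Appendix C).* The state moves between a unit cube at the origin and a cube of side $R$ at distance $R$. Excursions start at rate $R^{-m}$, last for time $R^\kappa$, and are worth $R^\gamma$. They contribute $R^{\nu-p}$ to the average reward, but only about $TR^{-m}$ of them are observed.

The Lipschitz condition allows the starting probability to change by a constant factor over distance $R^{-m}$. This creates $R^{md}$ separate decision problems near the origin. Similarly, the ending probability can change over distance $R^{-\kappa}$, which creates $R^{d+k+\kappa d}$ problems in the distant cube. If either number, multiplied by $|\mathcal A|$, exceeds $TR^{-m}$, the regret is of order at least $TR^{\nu-p}$. ∎

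The first mechanism has no counterpart in contextual bandits. Its regret is caused by the tail, but the mistakes are made where the states are densest.

## 5 Method with a Fixed Finite State Space

This section gives the subroutine used by the main algorithm. It tries to keep the cumulative reward from falling below zero, and it reports failure when the data show that this is not possible.

Let $\mathcal S$ be a finite set of states, each with at least one action. Let $N$ be the number of state–action pairs $c=(s,a)$. Playing a pair produces an outcome $o=(y,s')$, which consists of a reward and a next state.

The learner is given $H\ge1$, an envelope $B:\mathcal S\to[0,H]$, ranges $\lambda_c\in(0,H]$ and tolerances $\omega_c\ge0$. We assume that there are unknown laws $P_c$ such that the conditional law $P'_t$ of the $t$-th outcome satisfies
$$\lambda_{c_t}\mathrm{TV}(P'_t,P_{c_t})\le\omega_{c_t},\quad\text{and}\quad |y|+B(s')\le\lambda_{c_t}\text{ under both laws.}\tag{2}$$
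For $F:\mathcal S\to\mathbb R$ and $c=(s,a)$, define
$$\bar F(y,s')=y+F(s'),\qquad e_c(F)=F(s)-P_c\bar F .$$
A subscript $t$ on $P$, $e$, $\omega$, $\theta$ or $\mathrm{Var}$ stands for $c_t$, and $\mathrm{Var}_c$ is the variance under $P_c$.

Suppose that there are at most $\bar n$ steps. For $\delta\in(0,1)$ let
$$\iota=4\log_2(4NH\bar n/\delta),\qquad \eta=\eta_0\iota^{-4},$$
where $\eta_0\le1/4$ is a small absolute constant. Choose weights $0<\theta_c\le\eta/\lambda_c$.

The visits to each pair are grouped into consecutive batches of sizes $1,2,4,\dots$. A completed batch $b$ of $c$, of size $n_b$, has empirical mean $\hat E_b$ and empirical variance $\widehat{\mathrm{Var}}_b$, both normalized by $n_b$. Put
$$\mathcal T_bV=\hat E_b\bar V+\theta_c\widehat{\mathrm{Var}}_b(\bar V)+\beta_b,\qquad \beta_b=30\omega_c+\frac{10\iota}{\theta_cn_b}.$$

**Algorithm 1.** Start from $Q(s,a)=B(s)$, and always let $V(s)=\max_aQ(s,a)$. At each step:

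1. Play an action that maximizes $Q(s_t,\cdot)$ and record the outcome.
2. While some visited pair $c$, with latest completed batch $b$, has $Q(c)>\mathcal T_bV+\beta_b$, set $Q(c)\leftarrow\mathcal T_bV$.
3. As soon as $V(s)<-B(s)$ for some $s$, stop and report failure.

Each update lowers an entry by more than $\beta_b$, and entries stay in $[-H,H]$. The running time is therefore polynomial.

**Theorem 2.** Fix $u,w:\mathcal S\to\mathbb R$ with $|u|,|w|\le B$. With probability at least $1-\delta$, both statements below hold.

(a) If every state has an action with $e_c(u)\le2\omega_c$, then Algorithm 1 does not fail.

(b) For every number $n$ of executed steps, $\sum_{t\le n}|e_t(w)|\le C\,\Omega$. Here $C$ is an absolute constant and
$$\Omega=\iota^{10}HN+\iota^2\sum_c\frac1{\theta_c}+\sum_{t\le n}\Big[\iota^4\omega_t+\theta_t\mathrm{Var}_t(\bar w)+e_t(w)^-\Big].$$

Two features matter below. The term $HN$ is linear in the number of pairs. Also, the only variance that appears is that of the fixed function $w$, with a separate weight for each pair.

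## 6 Method with Multiple Resolutions

Let $J$ be the largest integer with $2^{J(p-\nu)}\le(T/|\mathcal A|)^\zeta$, and put
$$R=2^J,\qquad\varepsilon=R^{\nu-p}.$$
We take $T/|\mathcal A|$ large enough that $J\ge1$ and $L^2\varepsilon\le1$. Let $K$ be the smallest power of two with $K^m\ge4L$.

**Cells.** The *shell* of $x$ is $i(x)=\min\{\lfloor\log_2W(x)\rfloor,J\}$. A shell $i<J$ has *base level* $j(i)=\min\{i+\log_2K,J\}$.

For $j(i)\le j\le J$, partition shell $i$ by half-open dyadic cubes of side $z_{ij}$. Here $z_{ij}$ is the largest power of two not exceeding $\varepsilon2^{ip-j\gamma}$, a number that is at most one. The pieces are the *cells of level $j$*. They are nested and become coarser as $j$ decreases.

The finite state space has three kinds of states:

- a *decision state* for each cell of level $J$, with action set $\mathcal A$;
- an *auxiliary state* for each level $j$, cell of level $j$ and action $a$, with a single action;
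- a state $\infty$, which stands for shell $J$, with a single action.

Decision states and $\infty$ are assigned level $J$. Let $C_1=2^{\gamma+2}L^2$. A pair of level $j$ has
$$\lambda_c=\lambda_j:=3C_12^{j\gamma},\qquad \theta_c=\theta_j:=\eta\,\varepsilon\,2^{j(p-\nu)}/\lambda_j .$$
Put $H=\lambda_J$. The remaining inputs are as follows.

| State | $B$ | $\omega_c$ |
|---|---|---|
| decision, shell $i$ | $C_12^{i\gamma}$ | $0$ |
| auxiliary, shell $i$, level $j$ | $2C_12^{j\gamma}$ | $5Lz_{ij}\lambda_j$ |
| $\infty$ | $C_12^{J\gamma}$ | $H$ |

Take $\bar n=T(J+3)$ and $\delta=1/(T\bar nH)$. For a large enough constant $C_2$, let
$$D=C_2\,\iota^{10}\Big(HN+\eta\sum_c1/\theta_c\Big).$$

**Idle rounds.** Round $t$ is *idle* if $t\le D$, or $W(X_t)\ge R$, or round $t-1$ was idle and $W(X_t)\ge R/K$. Otherwise it is *active*.

**Translation.** Given a target reward $\rho$, an active round in shell $i$ is translated into steps of the finite problem. First round $Y_t$ at random to $\tilde Y_t\in\{\pm2^{(i+1)\nu}\}$, preserving its mean.

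1. From the decision state of $X_t$, move to the auxiliary state of $(X_t,A_t)$ at level $J$, with reward $-\rho$.
2. At level $j$, if $i(X_{t+1})=j$ or $j=j(i)$, then *land*: move to the decision state of $X_{t+1}$, or to $\infty$ if $i(X_{t+1})=J$, with reward $\tilde Y_t$. Otherwise move to the auxiliary state of $(X_t,A_t)$ at level $j-1$, with reward $0$, and repeat.
3. From $\infty$, take one step with reward $0$ to the decision state of the next active round, or to $\infty$ if none remains.

**Algorithm 2.** Start from $U=L$. In idle rounds play any action. In an active round $t$:

1. If the current run started at a round $t_0\le t/2$, end it.
2. If no run is in progress, start a fresh copy of Algorithm 1, with $t_0=t$ and $\rho=U-D/t_0$.
3. Play the action that the copy selects, and feed it the translated steps.
4. If the copy fails, end the run and set $U\leftarrow\max\{\rho,-L-1\}$.

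**Theorem 3.** Under Assumptions 1–3, if $T/|\mathcal A|$ exceeds a constant, Algorithm 2 satisfies
$$\mathrm{Reg}\ \lesssim\ T\,(T/|\mathcal A|)^{-\zeta}\,\ln^{13}T .$$

By Theorem 1, this is minimax optimal up to logarithms.

**Remark 1.** Take $\mathcal X=\mathbb R^d$ and bounded rewards. For $\kappa=0$ we get $\zeta=\min\{\frac1{d+2},\frac p{p+d}\}$. This is the exponent of Zhao et al. (2024) without a margin condition, at $\beta=p/(p+d)$. For general $\kappa$, the bounded-support exponent holds exactly when
$$p\ge\max\Big\{\kappa(d+1),\ \kappa+\frac d{d+1}\Big\}.$$
Passing from $\kappa=0$ to $\kappa=1$ raises the requirement from less than one moment to $d+1$ moments.

**Remark 2.** On $\mathbb Z^k$ we get $\zeta=\min\{\frac12,\frac{p-\nu}{p+\kappa+k}\}$. Regret $\tilde O(\sqrt{|\mathcal A|T})$ is attainable exactly when $p\ge\kappa+k+2\nu$.

## 7 Conclusion

We determined the minimax regret, up to logarithms, of Lipschitz reinforcement learning with heavy-tailed states, unbounded rewards and no resets. The exponent depends on the duration of excursions as well as on the tail of the states.

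Three questions remain open here. The algorithm uses $p$, $\kappa$, $\nu$ and $L$, whereas the method of Zhao et al. (2024) does not need its tail index, and we do not know whether such adaptation is possible. We have not used a margin condition. Finally, the drift condition is imposed on all actions, and the rate may change if some actions destabilize the system.

## Appendix A. Examples and the Optimality Equation

**Proof of Proposition 1.** We use the killed-kernel argument of Vega-Amaya (2003). Let $E=\{W^p\le2L\}$ and $\Psi=\Phi^{\gamma/m}$. By concavity,
$$P\Psi\le\Psi+\tfrac\gamma m\Phi^{\gamma/m-1}(L-W^p)\le\Psi-cW^\nu+C\mathbf 1_E$$
for constants $c,C>0$. Let $\tilde P=P-\alpha\mathbf 1_E\varphi$, which is the kernel of a killed process. The functions $\Psi_1=(\Psi+C/\alpha)/c$ and $\Phi_1=\Phi+L/\alpha$ satisfy
$$\tilde P\Psi_1\le\Psi_1-W^\nu,\qquad \tilde P\Phi_1\le\Phi_1 .$$

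Under any policy, the killed process started at $x$ is therefore alive at time $n$ with probability at most $\Psi_1(x)/n$. Since $\gamma<m$, Hölder's inequality gives $\mathbb E[\Psi_1(X_n);\text{alive}]\to0$, uniformly over policies.

It follows that, for each real $g$, the optimal $n$-round values of the killed process with reward $r-g$ converge to a function $h_g$ with $|h_g|\le(1+|g|)\Psi_1$. Dominated convergence gives $h_g=\max_a[r-g+\tilde Ph_g]$.

We also have $|h_g-h_{g'}|\le|g-g'|\Psi_1$. Moreover $h_g\le\Psi_1-g$ for $g\ge0$, and $h_g\ge-\Psi_1-g$ for $g\le0$. Since $\varphi(\Psi_1)\le P\Psi_1(0,a)/\alpha$ is bounded, some $g$ with $|g|\le\varphi(\Psi_1)$ satisfies $\varphi(h_g)=0$. For this $g$ we have $\tilde Ph_g=Ph_g$. ∎

**Example 1.** Take $\Phi=W^p$, $h=\max_ar(\cdot,a)$ and $g=\mathbb Eh(X_1)$.

**Example 2.** Taylor's formula gives
$$\mathbb E\|f+\xi\|_2^m\le\|f\|_2^m+C(1+\|f\|_2^{m-2})\le\|x\|_2^m-c'\|x\|_2^{m-1}+C'.$$
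So a multiple of $1+\|x\|_2^m$ satisfies Assumption 2. The integrable gradient gives the Lipschitz bound in total variation. Positivity and continuity of the density give the minorization in Proposition 1.

## Appendix B. Consequences of the Drift Condition

A *$\varrho$-passage* is an upcrossing of the sequence $W(X_1),\dots,W(X_{T+1})$ from below $\varrho$ to at least $K\varrho$.

**Lemma 1.** Under Assumption 2 and any policy:

(a) $\sum_{t\le n}\mathbb EW(X_t)^p\le2Ln$ for all $n\ge1$.

(b) From a state in shell $i<J$, the next shell is at most $j(i)$ with probability at least $1/2$.

(c) The expected number of $\varrho$-passages is at most $1+T\varrho^{-m}$.

*Proof.* For (a), sum the drift inequality over $t$.

For (b), we may assume $j(i)<J$. We have $P\Phi\le2L\,2^{(i+1)m}$, while $\Phi\ge K^m2^{(i+1)m}$ on the shells above $j(i)$. Now apply Markov's inequality.

For (c), let $a=(K\varrho)^m$. The process $\min\{\Phi(X_t),a\}$ has conditional drift at most $L$. It is at most $a/4$ when a passage starts and equals $a$ when it ends. Sum its increments over the rounds in which a passage is in progress. If $M$ passages are completed, this gives $\frac34a\,\mathbb EM-\frac a4\le LT$. Finally use $a\ge4L\varrho^m$. ∎

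## Appendix C. Proof of Theorem 1

**Construction.** Let $R\ge3$ be an integer, and put
$$Q_0=[0,1]^d\times\{0\}^k,\qquad Q_1=[R,2R]^{d+k}\cap\mathcal X,$$
$$q_0=\tfrac14R^{-m},\qquad q_1=\tfrac14R^{-\kappa},\qquad \chi(x)=(1-\mathrm{dist}(x,Q_1))^+.$$
Then $\chi=0$ on $Q_0$, and $R\le W\le3R$ wherever $\chi>0$.

Choose $e\in\{0,1\}$. Split $Q_e$ into $M$ equal cells, each a cube of side $z\le1$ times one lattice point. Let $\psi_l:\mathcal X\to[0,1]$ vanish outside cell $l$, equal one on the concentric cube of side $z/2$, and be $4/z$-Lipschitz in the continuous coordinates. We call the smaller cube the *core*. If $d=0$, $\psi_l$ is the indicator of a point.

Let $0<\Delta\le\min\{z/4,q_e/2\}$. For $\sigma\in\mathcal A^M$ define
$$\pi(x,a)=q_0+(1-q_0-q_1)\chi(x)+\Delta\sum_l\psi_l(x)\mathbf 1\{a=\sigma_l\}.$$
The next state is uniform on $Q_1$ with probability $\pi(x,a)$, and uniform on $Q_0$ otherwise. The reward is $R^\nu\chi(x)$, and $X_1$ is uniform on $Q_0$.

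**The assumptions hold.** Assumption 1 holds because $\chi$ is $1$-Lipschitz and $\pi$ is $2$-Lipschitz.

For Assumption 2, let $\Phi=8(3R)^m$ where $\chi>0$, and $\Phi=W^m$ elsewhere.

- Where $\chi>0$, we have $\pi\le1-q_1/2$, so $P\Phi\le\Phi-3^mR^p+2^m\le\Phi-W^p+L$.
- Elsewhere $\pi\le3q_0/2$, so $P\Phi\le3^{m+1}+2^m\le\Phi-W^p+L$.

For Assumption 3, let $\pi^*=\max_a\pi$, and let $\bar\pi_0,\bar\pi_1$ be its averages over $Q_0,Q_1$. Put
$$Z=\frac{R^\nu}{1-\bar\pi_1+\bar\pi_0}\in[R^\gamma,8R^\gamma],\qquad h=R^\nu\chi+\pi^*Z,\qquad g=\bar\pi_0Z .$$
The averages of $h$ over $Q_0$ and $Q_1$ are $g$ and $g+Z$. Hence $Ph=g+\pi Z$, and the optimality equation holds. We have $0\le h\le9R^\gamma$ everywhere, $h\le3$ where $\chi=0$, and $0\le g\le3$.

Telescoping $h$ now gives
$$\mathrm{Reg}\ge Z\,\mathbb E\sum_{t\le T}\big(\pi^*(X_t)-\pi(X_t,A_t)\big)-3.\tag{3}$$

**Number of visits.** Extend the policy arbitrarily beyond round $T$, and let $\tau_i$ be the time of the $i$-th visit to $Q_e$.

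- If $e=0$, then $\mathbb E\tau_n\le4n$. Take $n=\lfloor T/64\rfloor$.
- If $e=1$, then $\mathbb E\tau_n\le5R^m+2nR^p$. Take $n=\lfloor TR^{-p}/64\rfloor$, and require $T\ge64R^m$.

In both cases $\mathbb P(\tau_n>T)\le1/8$.

**Testing.** Given the history before $\tau_i$, the state $X_{\tau_i}$ is uniform on $Q_e$. Let $\rho_{il}(a)$ be the probability of playing $a$ at time $\tau_i$, given that history and given that the state lies in the core of cell $l$. By (3),
$$\mathrm{Reg}+3\ge\frac{\Delta Z}{2^dM}\sum_{i\le n}\sum_{l\le M}\Big(\frac78-\mathbb E\rho_{il}(\sigma_l)\Big).\tag{4}$$

Fix $l$ and the other coordinates of $\sigma$. Let $\mathbb P_0$ be the law of the history before $\tau_n$ when bump $l$ is removed, and let $\mathbb P_a$ be its law when $\sigma_l=a$. Each play of $a$ in cell $l$ contributes at most $3\Delta^2/q_e$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)$. On average, $n/M$ of the first $n$ visits fall in cell $l$. Hence
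$$\sum_a\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le\frac{3n\Delta^2}{q_eM}.$$

Suppose that
$$\frac{3n\Delta^2}{q_eM|\mathcal A|}\le\frac18.\tag{5}$$
By the inequalities of Pinsker and Jensen, the average of $\mathbb E\rho_{il}(\sigma_l)$ over $\sigma_l$ is at most $1/|\mathcal A|+1/4\le3/4$. Averaging (4) over $\sigma$, we find a problem with $\mathrm{Reg}+3\gtrsim n\Delta R^\gamma$.

**Choice of parameters.** Write $T'=T/|\mathcal A|$, and let $c$ be a small constant. When $T'$ is large, each row below satisfies (5) and the other requirements.

| $e$ | $R$ | $1/z$ | $\Delta$ | $M$ at least | Order of $n\Delta R^\gamma$ |
|---|---|---|---|---|---|
| $0$ | $3$ | $\lceil T'^{\,1/(d+2)}\rceil$ | $cz$ | $z^{-d}$ | $T\,T'^{\,-1/(d+2)}$ |
| $0$ | $\lceil T'^{\,1/(m+md)}\rceil$ | $\lceil R^m\rceil$ | $cR^{-m}$ | $R^{md}$ | $TR^{\nu-p}$ |
| $1$ | $\lceil T'^{\,1/(m+d+k+\kappa d)}\rceil$ | $\lceil R^\kappa\rceil$ | $cR^{-\kappa}$ | $R^{d+k+\kappa d}$ | $TR^{\nu-p}$ |

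The largest entry in the last column has order $T\,T'^{\,-\zeta}\ge\sqrt T$, which absorbs the constant $3$. ∎

## Appendix D. Proof of Theorem 2

In this appendix $C$ denotes absolute constants that do not depend on $\eta_0$. We first state two concentration lemmas, which are proved in Appendix F.

**Lemma 2.** With probability at least $1-\delta/2$, for each completed batch $b$ of each pair $c$, and for $f\in\{\bar u,\bar w\}$,
$$|(\hat E_b-P_c)f|\le\theta_c\mathrm{Var}_c(f)+\beta_b,\qquad \theta_c\widehat{\mathrm{Var}}_b(f)\le2\theta_c\mathrm{Var}_c(f)+\beta_b,$$
$$\hat E_bf+\theta_c\widehat{\mathrm{Var}}_b(f)+\beta_b\ge P_cf+2\omega_c .$$

Consider the first $n$ steps. Write $\sum'$ for a sum that omits the first visit to each pair. For the other visits, let $b_t$ be the latest batch of $c_t$ completed before step $t$. Define the seminorm
$$\xi_t(f)=\max_b|(\hat E_b-P_t)f|,$$
where $b$ ranges over $b_t$ and the later batches of $c_t$ completed by step $n$. Functions on $\mathcal S$ act on outcomes through $s'$.

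Let $\mathcal M$ be the set of numbers $2^i/\bar n<2H$ with integer $i\ge0$. Then $|\mathcal M|\le\iota$. For $\mu\in\mathcal M$, call a sequence $(F_t)_{t\le n}$ of functions on $\mathcal S$ *$\mu$-sparse* if:

- it is constant in $t$ on each of at most $N\iota$ intervals;
- $|F_t|\le\min\{\mu,2B\}$;
- the sizes of the supports, summed over the intervals, total at most $2HN/\mu$.

**Lemma 3.** Let $D_0=\iota^2HN/\eta+\sum_{t\le n}\omega_t$. With probability at least $1-\delta/2$, for all $n$, all $\mu$ and all $\mu$-sparse sequences,
$$\Big|\sum_t\big(F_t(s_{t+1})-P_tF_t\big)\Big|+{\sum_t}'\xi_t(F_t)+\frac\eta\mu{\sum_t}'\widehat{\mathrm{Var}}_{b_t}(F_t)\le C\Big(\frac\eta\mu\sum_t\mathrm{Var}_t(F_t)+D_0\Big).$$

We work on the intersection of these two events.

**Proof of (a).** On $\{|V|\le B\}$, the derivative of $\mathcal T_bV$ in each sample value is at least $(1-4\theta_c\lambda_c)/n_b\ge0$. So $\mathcal T_b$ is monotone there.

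For each $s$, fix a pair $c=(s,a)$ with $e_c(u)\le2\omega_c$. Initially $Q(c)\ge u(s)$ for all these pairs. As long as this holds we have $V\ge u$, and an update gives
$$Q(c)=\mathcal T_bV\ge\mathcal T_bu\ge P_c\bar u+2\omega_c\ge u(s).$$
Thus $V\ge u\ge-B$ at all times.

**Proof of (b).** Let $V_t$ be the function used at step $t$. It is nonincreasing in $t$, and $|V_t|\le B$. If $t$ is not a first visit and $t\le t'\le n$, then
$$V_t(s_t)\le\mathcal T_{b_t}V_t+\beta_{b_t},\tag{6}$$
$$e_t(V_{t'})\ge-e_t(V_t)^--\xi_t(\bar V_{t'}).\tag{7}$$
Inequality (6) is the stopping rule of the update loop.

For (7), note that $V_{t'}(s_t)$ is at least the value of $Q(c_t)$ at step $t'$. If that entry has not changed since step $t$, it equals $V_t(s_t)$, and so $e_t(V_{t'})\ge e_t(V_t)$. Otherwise it equals $\mathcal T_bV\ge\hat E_b\bar V_{t'}$, for some $V\ge V_{t'}$ and some batch $b$ no earlier than $b_t$. Then $e_t(V_{t'})\ge-\xi_t(\bar V_{t'})$.

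*Step 1: decomposition.* The function $V_t$ changes only when a batch is completed. Completions split the steps into at most $N\iota/2$ epochs. Append empty epochs, carrying $V_n$, until there are $2^\Lambda\le N\iota$ of them. Note that $\Lambda+1\le\iota$.

For $0\le\ell\le\Lambda$, group the epochs into consecutive blocks of $2^\ell$. Let $F_t^\ell$ be the value function of the last epoch in the block containing $t$. Thus $F^0_t=V_t$. Put
$$F^{\Lambda+1}_t=w,\qquad G^\ell_t=F^\ell_t-F^{\ell+1}_t\quad(0\le\ell\le\Lambda).$$

Each $G^\ell$ is constant on the blocks of size $2^\ell$, and $|G^\ell|\le2B$. Its $\ell_1$ norms over $\mathcal S$, summed over these blocks, total at most $2HN$. Indeed, for $\ell<\Lambda$ its nonzero values are decreases of $V$ over disjoint time intervals, and for $\ell=\Lambda$ there is one block.

Let $[v]_\mu$ be $v$ clipped to $[-\mu,\mu]$, and put $f_\mu(v)=[v]_{2\mu}-[v]_\mu$. For $|v|\le2H$,
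$$v=[v]_{1/\bar n}+\sum_{\mu\in\mathcal M}f_\mu(v).\tag{8}$$
Since $f_\mu$ vanishes on $[-\mu,\mu]$, each sequence $f_\mu(G^\ell_t)$ is $\mu$-sparse. Define
$$\mathcal E=\max_{\ell,\mu}\frac1\mu\sum_t\mathrm{Var}_t\big(f_\mu(G^\ell_t)\big),\qquad \Gamma=\Omega+\iota^4(\eta\mathcal E+D_0).$$

*Step 2: estimation errors.* Apply (8) to $F^\ell_t-w=\sum_{\ell'\ge\ell}G_t^{\ell'}$. This gives at most $\iota^2$ sparse pieces and at most $\iota$ remainders. Each remainder is bounded by $\min\{1/\bar n,2B\}$, so it adds at most a constant to a sum over $t$ of $\xi_t$ or of $\theta_t\widehat{\mathrm{Var}}_{b_t}$.

A piece of scale $\mu$ vanishes on the outcomes of $c$ unless $\mu<2\lambda_c$, in which case $\theta_c\le2\eta/\mu$. Lemmas 2 and 3, with the Cauchy–Schwarz inequality for the variance, give for every $\ell$
$${\sum_t}'\Big[\xi_t(\bar F^\ell_t)+\theta_t\widehat{\mathrm{Var}}_{b_t}(\bar V_t)+\beta_{b_t}\Big]\le C\Gamma.\tag{9}$$
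Here we used that a batch $b$ is the latest one for at most $2n_b$ visits, so that $\sum'\beta_{b_t}\le C\Omega$.

Next let $\phi$ be $1$-Lipschitz with $\phi(0)=0$. The difference $\phi([v]_{2\mu})-\phi([v]_\mu)$ is a $1$-Lipschitz function of $f_\mu(v)$ that vanishes at zero. Applied to $G^\ell_t$, it gives a $\mu$-sparse sequence whose variances are at most those of $f_\mu(G_t^\ell)$.

Sum Lemma 3 over $\mu$. Then replace $s_{t+1}$ by $s_t$, which costs at most $4H$ per block. The result is
$$\Big|\sum_t\big[\phi(G^\ell_t(s_t))-P_t\phi(G^\ell_t)\big]\Big|\le C\iota(\eta\mathcal E+D_0).\tag{10}$$

*Step 3: residuals.* We have
$$e_t(F^\ell_t)-e_t(F^{\ell+1}_t)=G^\ell_t(s_t)-P_tG^\ell_t.\tag{11}$$
By (10) with $\phi(v)=v$, the signed sums $S_\ell=\sum_te_t(F_t^\ell)$, for $0\le\ell\le\Lambda+1$, are all within $C\Gamma$ of one another.

First visits contribute at most $2HN$ to any sum of absolute residuals. So (6) and (9) give $\sum_te_t(V_t)^+\le C\Gamma$, and in particular $S_0\le C\Gamma$. The definition of $\Omega$ gives $S_{\Lambda+1}\ge-\Omega$. Hence $|S_\ell|\le C\Gamma$ for every $\ell$.

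It follows that $\sum_te_t(V_t)^-\le C\Gamma$. Then (7) and (9) give $\sum_te_t(F^\ell_t)^-\le C\Gamma$ for $\ell\le\Lambda$, and the same holds for $w$ by the definition of $\Omega$. Therefore
$$\sum_t|e_t(F^\ell_t)|\le C\Gamma\qquad(0\le\ell\le\Lambda+1).\tag{12}$$

*Step 4: closing the bound.* Let $\phi(v)=\mu^{-1}\int_0^vf_\mu$. Then $|\phi'|\le1$. The function $\mu\phi$ is convex with $1$-Lipschitz derivative $f_\mu$, so
$$\frac{(f_\mu(v')-f_\mu(v))^2}{2\mu}\le\phi(v')-\phi(v)-\phi'(v)(v'-v).$$
Put $v=G_t^\ell(s_t)$ and $v'=G_t^\ell(s')$, and integrate under $P_t$:
$$\frac{\mathrm{Var}_t(f_\mu(G_t^\ell))}{2\mu}\le P_t\phi(G_t^\ell)-\phi(G_t^\ell(s_t))+|P_tG_t^\ell-G_t^\ell(s_t)|.$$
Summing over $t$ and using (10)–(12) gives $\mathcal E\le C\Gamma$.

Thus $\Gamma\le\Omega+C\eta_0\Gamma+\iota^4D_0$. Choose $\eta_0$ with $C\eta_0\le1/2$. Since $\iota^4D_0\le\Omega/\eta_0$, we get $\Gamma\le4\Omega/\eta_0$. Now (12) with $\ell=\Lambda+1$ proves (b). ∎

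## Appendix E. Proof of Theorem 3

We index rounds by $t$ and translated steps by $n$. All active rounds are translated in full, including any steps that follow a failure in the same round. The past before a step contains the true history and the information on $X_{t+1}$ revealed by the earlier steps.

The choice of $J$ gives $\varepsilon\lesssim(T/|\mathcal A|)^{-\zeta}$ and
$$|\mathcal A|\max\{\varepsilon^{-d-2},\ R^{m+md},\ R^{m+d+k+\kappa d}\}\le T.\tag{13}$$
In particular $R^m\le T$ and $H\lesssim R^\gamma=\varepsilon R^m\le\varepsilon T$.

**Condition (2).** The range condition follows from the definitions of $B$ and $\lambda_j$, because $|\rho|\le L+2\le C_1$ and $|\tilde Y_t|\le C_12^{i(X_t)\gamma}$.

Steps from decision states are deterministic. For $\infty$, let $P_c$ be the point mass at $(0,\infty)$. Then (2) holds because $\omega_c=\lambda_c$.

At an auxiliary state of level $j$, the true next state has law $P(\cdot|X_t,A_t)$ conditioned on its shell being at most $j$. Let $P_c$ be the resulting outcome law for one fixed point of the cell. The conditioning event has probability at least $1/2$ by Lemma 1(b), so conditioning multiplies total variation by at most $4$. The rounded reward is independent of the next state, and its law changes by at most $Lz_{ij}$ within the cell. Hence $\mathrm{TV}(P'_n,P_c)\le5Lz_{ij}$, as required.

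**Reference functions.** Define
$$u_0=(h-L\varepsilon\Phi)\mathbf 1\{W<R\},\qquad w_0=(h+L\varepsilon\Phi)\mathbf 1\{W<R\}.$$
Where $W\ge R$ we have $L\varepsilon\Phi\ge LW^\gamma\ge|h|$. So the indicator can only raise $u_0$ and lower $w_0$. Put $\varepsilon'=L^2\varepsilon$. For $W(x)<R$, Assumptions 2 and 3 give
$$u_0(x)\le\max_a[r+Pu_0](x,a)-g+\varepsilon',\qquad w_0(x)\ge\max_a[r+Pw_0](x,a)-g-\varepsilon'.\tag{14}$$

Define $u$ on the finite state space as follows.

- At $\infty$, let $u=0$.
- At a decision state, let $u$ be the supremum of $u_0$ over the cell.
- At an auxiliary state with level $j$ and action $a$, let $u$ be the supremum over $x$ in the cell of $r(x,a)+\mathbb E[u_0(X')\mid x,a,\ i(X')\le j]$.

Define $w$ in the same way from $w_0$, with infima. Since $|u_0|,|w_0|\le2L^2W^\gamma$, we have $|u|,|w|\le B$.

At an auxiliary pair, the tower property shows that the expression for $u$ at each point $x$ is at most the mean of $\bar u$ under the outcome law from $x$. That mean is at most $P_c\bar u+2\omega_c$. The reverse inequalities hold for $w$. Combining this with (14),
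$$\begin{aligned}&e_c(u)\le2\omega_c,&&e_c(w)\ge-2\omega_c&&\text{at auxiliary states and at }\infty,\\ &\min_ae_{(s,a)}(u)\le\rho-g+\varepsilon',&&e_c(w)\ge\rho-g-\varepsilon'&&\text{at decision states.}\end{aligned}\tag{15}$$

**Size of $D$.** The number of cells of level $j$ in shell $i$ is at most a constant times
$$N_{ij}=2^{i(d+k)}\big(2^{j\gamma-ip}/\varepsilon\big)^d,$$
which is nondecreasing in $j$. Hence
$$HN+\eta\sum_c\frac1{\theta_c}\ \lesssim\ |\mathcal A|J^2\max_{0\le i\le j\le J}\frac{N_{ij}\,2^{j(\gamma+\nu-p)}}{\varepsilon}.$$
The logarithm of the last fraction is affine in $(i,j)$, so its maximum is attained at $(0,0)$, $(0,J)$ or $(J,J)$. The three values are $\varepsilon$ times the three entries of the maximum in (13). Therefore $J,\iota\lesssim\ln T$, and
$$D\lesssim\varepsilon T\ln^{12}T.\tag{16}$$

The next lemma is proved in Appendix F.

**Lemma 4.** $\ \mathbb E\sum_n\big[\omega_n+\theta_n\mathrm{Var}_n(\bar w)\big]\lesssim J^2\varepsilon T$.

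**Summing over runs.** Apply Theorem 2 to each run, conditionally on the past at its start. Its conclusions hold for all runs with probability at least $1-T\delta$. Consider this event.

By (15) and Theorem 2(a), a run can fail only if $\rho>g-\varepsilon'$. So $U\ge g-\varepsilon'$ at all times, and a failed run that started at $t_0$ lowers $U$ by exactly $D/t_0$.

Let $U_t$ be the value of $U$ when $A_t$ is chosen, and let $F$ be the number of failures. Each decrease occurs after the corresponding round $t_0$. Hence
$$\sum_{t\le T}(U_t-g+\varepsilon')\ge FD.\tag{17}$$

There are at most $F+1+\log_2T$ runs. In an active round, the target $\rho_t$ satisfies $U_t-\rho_t\le2D/t$. By (15), $e_n(w)^-$ is at most $2D/t+2\varepsilon'$ at the decision step of round $t$, and at most $2\omega_n$ at other steps.

At most $J+2$ steps follow a failure before the next run, and each has $|e_n(w)|\le2H$. Choose $C_2$ so large that these steps and the first two terms of $C\Omega$ total at most $D/2$ per run. Sum Theorem 2(b) over the runs and subtract (17). The terms containing $F$ have a nonpositive total, and we obtain
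$$\sum_ne_n(w)-\sum_t(U_t-g)\ \lesssim\ D\ln T+\varepsilon T+\iota^4\sum_n\big[\omega_n+\theta_n\mathrm{Var}_n(\bar w)\big].$$

The left side is always $O(\bar nH)$, and the exceptional event has probability at most $1/(\bar nH)$. By (16) and Lemma 4,
$$\mathbb E\Big[\sum_ne_n(w)-\sum_t(U_t-g)\Big]\lesssim\varepsilon T\ln^{13}T.\tag{18}$$

**Regret.** Since $|(P'_n-P_n)\bar w|\le2\omega_n$, telescoping $w$ along the steps gives
$$\mathbb E\sum_{t\text{ active}}(\rho_t-Y_t)\le\mathbb E\sum_ne_n(w)+2H+2\,\mathbb E\sum_n\omega_n.\tag{19}$$

In an idle round, $U_t-Y_t\lesssim W(X_t)^\nu$. If $t>D$, then $W(X_t)\ge R/K$, so $W(X_t)^\nu\lesssim\varepsilon W(X_t)^p$. By Lemma 1(a), the idle rounds contribute $O(D+\varepsilon T)$ to $\mathbb E\sum_t(U_t-Y_t)$. In active rounds, the differences $U_t-\rho_t$ total $O(D\ln T)$.

Finally,
$$\mathrm{Reg}=\mathbb E\sum_t(U_t-Y_t)-\mathbb E\sum_t(U_t-g).$$
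The preceding bounds, with (18) and (19), give $\mathrm{Reg}\lesssim\varepsilon T\ln^{13}T$. ∎

## Appendix F. Proof of Lemmas

We use two elementary facts in the setting of Section 5.

**An exponential inequality.** Fix $\vartheta>0$. Let $f_t$ be a function of the outcome that is chosen before outcome $t$, with $|f_t|\le\min\{2\lambda_{c_t},1/(4\vartheta)\}$. With probability at least $1-e^{-x}$, for all $n$,
$$\sum_{t\le n}\big(f_t(o_t)-P_tf_t\big)\le\sum_{t\le n}\big(\vartheta\,\mathrm{Var}_t(f_t)+11\omega_t\mathbf 1\{f_t\not\equiv0\}\big)+\frac x\vartheta.\tag{20}$$

Indeed, $\exp(\vartheta(f_t-P_tf_t))$ has mean at most $1+\vartheta^2\mathrm{Var}_t(f_t)$ under $P_t$, and oscillation at most $4e\vartheta\lambda_{c_t}$. By (2), its mean under $P'_t$ is at most $\exp(\vartheta^2\mathrm{Var}_t(f_t)+11\vartheta\omega_t)$. Ville's inequality for nonnegative supermartingales gives (20).

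**Squares.** Let $|f|\le a$ and $\theta a\le1/4$, and put $q=\theta(f-P_cf)^2$. Then
$$0\le q\le a,\qquad P_cq=\theta\,\mathrm{Var}_c(f),\qquad \mathrm{Var}_c(q)\le\mathrm{Var}_c(f),$$
$$\theta\,\widehat{\mathrm{Var}}_b(f)=\hat E_bq-\theta\big((\hat E_b-P_c)f\big)^2.\tag{21}$$

### F.1 Proof of Lemma 2

Fix a batch $b$ of $c$ and $f\in\{\bar u,\bar w\}$, and form $q$ with $\theta=\theta_c$. Apply (20) with $\vartheta=\theta_c/4$ and $x=\iota$. Use one of $\pm f,\pm q$ on the steps of $b$, and zero elsewhere. The total failure probability is at most $8N\iota e^{-\iota}\le\delta/2$.

Write $v=\theta_c\mathrm{Var}_c(f)$, $\Delta=(\hat E_b-P_c)f$ and $\alpha=11\omega_c+4\iota/(\theta_cn_b)$. We obtain
$$|\Delta|\le v/4+\alpha,\qquad|\hat E_bq-v|\le v/4+\alpha .$$
These give the first two claims. Since $\theta_c|\Delta|\le1/2$, (21) also gives
$$\Delta+\theta_c\widehat{\mathrm{Var}}_b(f)\ge\tfrac34v-\alpha-\tfrac32|\Delta|\ge-\tfrac52\alpha\ge2\omega_c-\beta_b .$$
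This is the third claim. ∎

### F.2 Proof of Lemma 3

Fix $\mu$ and let $\vartheta=\eta/\mu$. Round all values toward zero to multiples of $1/\bar n$. This preserves sparsity and changes each side of the claim by at most a constant factor and an additive constant. So it suffices to treat rounded sequences.

A rounded sequence is specified by its breakpoints and a list of at most $2HN/\mu$ triples (interval, state, value). For each such sequence, consider these choices of test functions in (20):

- $f_t=F_t$ for all $t$, or $f_t=-F_t$ for all $t$;
- any assignment, to each batch of each pair $c$, of one function from
$$\mathcal G_c=\{0\}\cup\{F,\ -F,\ \vartheta(F-P_cF)^2:\ F\text{ occurs in the sequence}\}.$$

The batch of a step is known before its outcome, so these choices are allowed. There are at most $N\iota$ batches, and $|\mathcal G_c|\le3N\iota+1$. A union bound over sequences, choices and $\mu$ therefore permits
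$$x=C\iota(N\iota+HN/\mu),\qquad\text{so that}\qquad x/\vartheta\le C\iota^2HN/\eta .$$

The first kind of choice bounds the first term of the lemma. For the other terms, define for each batch $b$ completed by step $n$
$$\Xi_b=n_b\max_{f\in\mathcal G_c}\big[(\hat E_b-P_c)f-\vartheta\,\mathrm{Var}_c(f)\big]\ge0 .$$
Assign the maximizer to each completed batch and zero to the others. Then (20) gives $\sum_b\Xi_b\le CD_0$.

By the definition of $\Xi_b$ and (21),
$$\xi_t(F_t)\le\vartheta\,\mathrm{Var}_t(F_t)+\sum_b\frac{\Xi_b}{n_b},\qquad \vartheta\,\widehat{\mathrm{Var}}_{b_t}(F_t)\le2\vartheta\,\mathrm{Var}_t(F_t)+\frac{\Xi_{b_t}}{n_{b_t}},$$
where the sum runs over the batches in the definition of $\xi_t$. A batch $b$ occurs there for at most $4n_b$ values of $t$. Summing over $t$ completes the proof. ∎

### F.3 Proof of Lemma 4

**Tolerances.** An auxiliary step in round $t$ has $\omega_n\lesssim\varepsilon W(X_t)^p$. Each visit to $\infty$ completes an $(R/K)$-passage. By Lemma 1,
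$$\mathbb E\sum_n\omega_n\lesssim J\varepsilon T+HTR^{-m}\lesssim J\varepsilon T.\tag{22}$$

The variance under $P_c$ is zero at decision states and at $\infty$. It remains to bound the contribution of the auxiliary steps of each level $j$ by $O(J\varepsilon T)$. Write $\lambda=\lambda_j$. We will use
$$\theta_j\lambda\le\varepsilon2^{j(p-\nu)}\le1,\qquad \theta_j\lambda^2\lesssim\varepsilon2^{jm},\qquad 2^{jm}\le T .$$

**Steps above the base level.** There is only one outcome that does not land, so
$$\mathrm{Var}_n(\bar w)\le4\lambda^2P_n(\text{land})\le4\lambda^2P'_n(\text{land})+4\lambda\omega_n .$$
Landing at such a step completes a $(2^j/K)$-passage. By Lemma 1(c), the expected number of these landings is $O(T2^{-jm})$. With (22), these steps contribute $O(J\varepsilon T)$.

**Steps at the base level.** For a step whose level $j$ is the base level of its round, let $v_n=P'_n(w(s')-w(s_n))^2$. Let $v_n=0$ for all other steps. The round of such a step has $2^j/K\le W(X_t)\le2^{j+1}$. Since $\gamma\ge\nu$,
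$$\theta_j\mathrm{Var}_n(\bar w)\le2\theta_jv_n+8\omega_n+2\theta_jP_ny^2\lesssim\theta_jv_n+\omega_n+\varepsilon W(X_t)^p.\tag{23}$$

To bound $\sum_nv_n$, let $\phi(0)=0$, and let $\phi'(v)$ be $\frac12-\frac v{2\lambda}$ clipped to $[0,1]$. Then $\phi$ is concave, $-|v|\le\phi(v)\le\lambda$, and $\phi''=-1/(2\lambda)$ on $(-\lambda,\lambda)$. At the steps with $v_n\ne0$, both $w(s_n)$ and $w(s')$ lie in $[-\lambda,\lambda]$. Hence every step satisfies
$$\frac{v_n}{4\lambda}\le\phi(w(s_n))-P'_n\phi(w)+\big(P'_nw-w(s_n)\big)^+.\tag{24}$$
By (15), the last term is at most $|g|+\varepsilon'$ at a decision state, and at most $4\omega_n+P'_n|y|$ at other states.

Start an *excursion* at an active round with $W\ge2^j/K$. End it just before the next active round with $W<2^j/K^2$. All steps with $v_n\neq0$ lie in excursions, and whether a step lies in one is known before its outcome.

Consecutive excursions are separated by a $(2^j/K^2)$-passage. So the expected number of excursions is $O(T2^{-jm})$.

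Sum (24) over the steps in excursions and take expectations. The $\phi$ terms telescope to at most $2\lambda$ per completed excursion, and to at most $\lambda+H$ for an unfinished one. Apart from the tolerances, the last terms contribute $O(W(X_t)^\nu)$ in expectation for each active round in an excursion. In such a round, $W(X_t)^\nu\lesssim2^{-j(p-\nu)}W(X_t)^p$.

Since $\lambda2^{-jm}\lesssim2^{-j(p-\nu)}$, Lemma 1(a) and (22) give
$$\frac1\lambda\,\mathbb E\sum_nv_n\lesssim T2^{-j(p-\nu)}+H+J\varepsilon T .$$
Multiplying by $\theta_j\lambda$ gives $\theta_j\,\mathbb E\sum_nv_n\lesssim J\varepsilon T$. Insert this in (23) and sum over $j$. ∎
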